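# Consistency of proxies in factor copula models under general residual dependence: a necessary and sufficient condition for totally positive links, and rates for smooth links

Claude

*Autonomous unpublished manuscript*

**Abstract** In factor copula models with $D$ observed variables, proxies estimate the latent variables by conditional expectations that ignore residual dependence. For the 1-factor model with known links whose densities are positive and totally positive of order 2, a finite-sample error bound is proved. It needs no smoothness and allows any residual copula. As a consequence, the proxy is consistent for all such links of non-vanishing average strength if and only if the bivariate margins of the residual copula tend to independence on average. For weaker links, the worst-case threshold on their total strength is found, including a logarithmic factor. For known links satisfying smoothness, identifiability and tail conditions, a mean squared error bound is proved for any fixed number of factors, including the bi-factor model. With one factor and a Gaussian residual copula, suitable links attain the order of this bound for every correlation matrix.

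## 1 Introduction

A factor copula model explains the dependence of many variables through a few latent variables. In [4], the latent variables are estimated by proxies, which are their conditional expectations under conditional independence. Some dependence usually remains after conditioning, so it is important to know how much of it the proxies tolerate.

Fan and Joe [5, Theorem 3] obtain $o_p(1)$ consistency in the 1-factor copula model. Their links are stochastically increasing and satisfy regularity and boundary conditions on derivatives. Their residual copula is Gaussian, and both its correlation matrix and the inverse have bounded absolute row sums. General residual copulas, rates and the bi-factor copula model are not covered by that theorem.

The idea that small average conditional covariances should suffice is the essential independence of Stout [15]. Junker [8] used it to prove consistency of a likelihood-based estimator for polytomous items. Posteriors built from mis-specified or composite likelihoods are studied in [2] and [10] under conditions on the convergence and regularity of the log-likelihood. The recent latent variable theory in [3] allows estimated parameters, but assumes conditional independence and concave log-likelihoods. For empirical Bayes estimation from correlated Gaussian observations, Han and Zhang [7] identify the effective sample size as the dimension divided by the largest eigenvalue of the correlation matrix.

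This article has three contributions, all for known links.

1. For one factor and positive densities that are totally positive of order 2 (TP2), Theorem 1 bounds the error for every residual copula, with absolute constants and no regularity conditions. Theorem 2 gives the necessary and sufficient condition on the residual copula for consistency over all such links of non-vanishing average strength. The class includes the positively dependent Gaussian, Frank, Gumbel and BB1 families considered in [5].
2. Theorem 3 gives the worst-case threshold when TP2 links are weak. It also shows that, without regularity conditions, TP2 cannot be replaced by stochastic increasingness.
3. Under smoothness, identifiability and tail conditions, Theorem 4 bounds the mean squared error for 1-factor and bi-factor proxies. Theorem 5 gives the exact worst-case order for one factor and each Gaussian residual copula.

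The proofs use Hellinger bracketing and peeling (as in [16]), the Rademacher–Menshov inequality (see [11]), and a Gaussian Hölder inequality [1]. The main new step is to construct the brackets from total positivity alone, with sizes that add along the latent scale.

Section 2 has the models and the measures of residual dependence, and Section 3 has the proxies. The theorems are in Section 4, conclusions in Section 5, and proofs in Section 6.

Throughout, $I(\cdot)$ is an indicator and $K$ is a positive constant that may change from line to line. It is an absolute constant except in Section 4.2 and its proofs.

## 2 Factor copula models with residual dependence

### 2.1 Models and linking copulas

**Definition 1.** (1-factor copula model with residual dependence). Let $V\sim U(0,1)$. For $j=1,\dots,D$, let $(U_j,V)$ have a Borel copula density $c_j:(0,1)^2\to(0,\infty)$, with $\int_0^1c_j(u,v)\,du=1$ for every $v$. Let $C_j(u|v)=\int_0^u c_j(x,v)\,dx$. Given $V=v^0$, the residuals $R_j=C_j(U_j|v^0)$ are $U(0,1)$, and their joint cdf $C_{\rm res}$ is the residual copula.

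All probabilities below are conditional on $V=v^0$, where $v^0$ is an interior point. The copula $C_{\rm res}$ need not have a density and may depend on $D$ and $v^0$. Unless stated otherwise, the links may also depend on $D$.

A link is TP2 [9] if $c_j(u,t)/c_j(u,s)$ is nondecreasing in $u$ whenever $s<t$. This implies that it is stochastically increasing, that is, $C_j(u|v)$ is nonincreasing in $v$.

**Definition 2.** (Model with $p$ factors). Let $V$ be uniform on $(0,1)^p$, and let $c_j(\cdot,v)>0$ be the conditional density of $U_j$ given $V=v$. Residuals are defined as before. In the bi-factor model with $G$ groups, $v=(v_0,v_1,\dots,v_G)$, and a variable in group $g$ has
$$c_j(u,v)=c_{j0}(u,v_0)\,c_{jg;0}\big(C_{j|0}(u|v_0),v_g\big).$$

The total strength of the links is measured by the sum of squared Hellinger distances,
$$H_D(s,t)=\sum_{j=1}^D\{1-A_j(s,t)\},\qquad A_j(s,t)=\int_0^1\sqrt{c_j(u,s)c_j(u,t)}\,du .$$
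The usual comparison with total variation gives
$$1-A_j(s,t)\ge\tfrac12\sup_u|C_j(u|s)-C_j(u|t)|^2. \tag{1}$$

### 2.2 Measures of residual dependence

**Definition 3.** Let $C_{jk}$ be the cdf of $(R_j,R_k)$. Define
$$\delta_D=\frac1{D^2}\sum_{j,k=1}^D\sup_{s,t}|C_{jk}(s,t)-st|,\qquad 
\tau_D=\frac1{D^2}\sup_{\operatorname{Var}f_j(R_j)\le1}\operatorname{Var}\sum_{j=1}^Df_j(R_j).$$
Let $\kappa_D$ be the smallest constant such that $\operatorname{Var}\sum_jf_j(R_j)\le\kappa_D\sum_j\operatorname{Var}f_j(R_j)$ for all square-integrable $f_j$.

All three measures depend only on bivariate margins. Up to a factor of 4, $\delta_D$ is an average of the supremum dependence measure of Schweizer and Wolff [14].

*Remark 1.* Always $D^{-1}\le\tau_D\le\kappa_D/D\le1$; the first inequality follows by giving the $f_j$ random signs. Two examples are the following.

- $\kappa_D$ is at most the largest row sum of the matrix of maximal correlations. For a 1-truncated D-vine whose pair copulas have maximal correlation at most $r<1$, this gives $\kappa_D\le(1+r)/(1-r)$.
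- For a Gaussian copula with correlation matrix $\Gamma=(\gamma_{jk})$, $\delta_D=(2\pi D^2)^{-1}\sum_{j,k}|\arcsin\gamma_{jk}|$. Also $\kappa_D=\lambda_{\max}(\Gamma)$, by [6, Corollary 1]. Under the conditions of [5], therefore, $\kappa_D=O(1)$ and $\delta_D=O(D^{-1})$.

## 3 Proxies for the latent variables

Let $\ell(v)=\sum_j\log c_j(U_j,v)$, and let $\Pi$ be the probability measure on $(0,1)^p$ with density proportional to $e^{\ell(v)}$. The proxy of [4, 5] is
$$\widetilde v_D=\int v\,\Pi(dv).$$
It does not involve $C_{\rm res}$. It is called consistent if $\widetilde v_D\to_p v^0$ as $D\to\infty$.

In the bi-factor model, the global proxy $\widetilde v_{0D}$ is the $v_0$ coordinate of $\widetilde v_D$. The group proxy $\widetilde v_{gD}$ is the mean of $v_g$ under the density proportional to $e^\ell$ on the slice $\{v_0=\widetilde v_{0D}\}$. This density factorizes over groups, so these are the two-stage proxies of [5].

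If a normalizing integral is infinite, the proxy is set to the center of its range. By Lemma 2(b) and its reflection, this does not occur with TP2 links.

## 4 Consistency of proxies: model known

### 4.1 Consistency with totally positive links

**Theorem 1.** *(Finite-sample bound without regularity conditions). In Definition 1, suppose the links are TP2. Let $\epsilon>0$ and $0<T\le D$ satisfy*
$$H_D(v^0+\epsilon,v^0+2\epsilon)\ge T\ \text{ if }v^0+2\epsilon<1,\qquad H_D(v^0-2\epsilon,v^0-\epsilon)\ge T\ \text{ if }v^0-2\epsilon>0 .$$
*Then, for every residual copula,*
$$\Pr\big(|\widetilde v_D-v^0|>2\epsilon+2\epsilon^{-1}e^{-T/48}\big)\le K\,B_D(T), \tag{2}$$
*where*
$$B_D(T)=\min\Big\{\Big(\frac DT\Big)^2\delta_D^{1/4},\ \Big(\frac DT\Big)^3\tau_D,\ \frac{\kappa_D}{T}\log^2\frac{eD}{T}\Big\}.$$
*If $C_{\rm res}$ is Gaussian, the term $(D/T)\exp\{-T/(96\kappa_D)\}$ can be added to the minimum.*

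*Proof.* See Section 6.1.

The bound gives a rate that is uniform over the whole latent range.

**Corollary 1.** *Suppose the links are TP2 and $H_D(s,t)\ge\zeta D(t-s)^2$ for all $s,t\in(0,1)$, where $\zeta>0$. For every $v^0\in(0,1)$ and $M\ge48$,*
$$\Pr\Big(|\widetilde v_D-v^0|>4\Big(\frac{M\kappa_D}{\zeta D}\Big)^{1/2}\log\frac{eD}{\kappa_D}\Big)\le\frac KM .$$

*Proof.* Note that $\zeta\le1$ and $x:=\kappa_D\log^2(eD/\kappa_D)\ge\log(eD)$. Take $T=Mx$ and $\epsilon^2=T/(\zeta D)$. The claim is trivial unless $\epsilon<1$, and then $\kappa_D\le T\le D$. Now $e^{-T/48}\le D^{-1}\le\epsilon^2$ and $B_D(T)\le1/M$, so (2) applies. □

The links are said to have non-vanishing average strength if
$$\liminf_{D\to\infty}D^{-1}H_D(s,t)>0\quad\text{for all }0<s<t<1. \tag{3}$$

**Theorem 2.** *(Necessary and sufficient condition on residual dependence). Fix $v^0\in(0,1)$ and a sequence of residual copulas of dimensions $D=1,2,\dots$. The following are equivalent.*

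*(a) $\delta_D\to0$.*

*(b) The proxy is consistent for every sequence $c_1,c_2,\dots$ of TP2 links that satisfies (3).*

*Under (a), the conclusion of (b) also holds for links that depend on $D$.*

*Proof.* See Section 6.2.

*Remark 2.* For a Gaussian residual copula, (a) is equivalent to $D^{-2}\sum_{j,k}|\gamma_{jk}|\to0$. The correlations may decay arbitrarily slowly in $|j-k|$, and $\Gamma$ may be singular. Necessity refers to the whole class in (b): if (a) fails, particular links can still give a consistent proxy.

The next theorem covers links that are too weak for (3), and explains the role of TP2.

**Theorem 3.** *(Threshold for weak links, and failure without TP2). Let*
$$\Lambda_D(s,t)=\frac{H_D(s,t)}{\kappa_D\log^2(eD/\kappa_D)} .$$

*(a) If the links are TP2 and $\Lambda_D(s,t)\to\infty$ for all $s<t$, the proxy is consistent.*

*(b) Let $m_D$ be positive integers with $D/m_D\to\infty$. There are TP2 links, depending on $D$, and residual copulas such that $m_D\le\kappa_D\le Km_D$ for large $D$, $\liminf\Lambda_D(s,t)>0$ for all $s<t$, and the proxy is not consistent at $v^0=1/4$.*

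*(c) There are a fixed sequence of stochastically increasing links satisfying (3), and residual copulas with $\kappa_D\le2$, for which the proxy is not consistent at $v^0=1/4$.*

*Proof.* See Section 6.3.

### 4.2 Rates with smooth links, including the bi-factor model

With smooth links, the logarithm in Corollary 1 disappears at a fixed $v^0$, and several factors can be handled.

**Assumption 1** In Definition 2, there are a closed cube $Q\subset[0,1]^p$ with $v^0$ in its interior and constants $\zeta,M>0$, none depending on $D$, such that the following hold.

(i) Each $\log c_j(u,\cdot)$ is $p+1$ times continuously differentiable on $Q$, and $\mathrm E\{\partial_v^\alpha\log c_j(U_j,v)\}^2\le M$ for $v\in Q$ and $1\le|\alpha|\le p+1$.

(ii) $H_D(v^0,v)\ge\zeta D\|v-v^0\|^2$ for $v\in Q$.

(iii) Either $p=1$, $Q\subset(0,1)$ and the links are TP2, or the following tail condition of Wald's type holds. The set $(0,1)^p\setminus Q$ is covered by at most $M$ sets $O_i$, and there are functions $g_{ij}$ with
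$$g_{ij}(u)\ge\log\frac{c_j(u,v)}{c_j(u,v^0)}\ \ (v\in O_i),\qquad \mathrm Eg_{ij}(U_j)^2\le M,\qquad\sum_j\mathrm Eg_{ij}(U_j)\le-\zeta D .$$

**Theorem 4.** *(Mean squared error with a general residual copula). Under Assumption 1, for every residual copula and every $D$,*
$$\mathrm E\|\widetilde v_D-v^0\|^2\le K\tau_D\le K\kappa_D/D,$$
*where $K$ depends only on $p,Q,v^0,\zeta,M$. In the bi-factor model the same bound holds for $\mathrm E(\widetilde v_{gD}-v_g^0)^2$, $g=0,\dots,G$.*

*Proof.* See Section 6.4.

**Theorem 5.** *(Exact worst-case order for each Gaussian residual copula). Let $C_{\rm res}$ be Gaussian with correlation matrix $\Gamma$, and put*
$$\omega_D=D^{-2}\max_{s\in\{-1,1\}^D}s^\top\Gamma s .$$

*(a) Under Assumption 1, the mean squared errors in Theorem 4 are at most $K\omega_D$.*

*(b) For $p=1$ and every $\Gamma$, there are Gaussian links with correlations in $\{1/\sqrt2,\,2/\sqrt5\}$ such that $\mathrm E(\widetilde v_D-v^0)^2\ge\omega_D/K$, where $K$ depends only on $v^0$. These links satisfy Assumption 1 with constants depending only on $v^0$.*

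*Proof.* See Section 6.5.

*Remark 3.* (Common 1-factor models). Suppose the links come from the positively dependent Gaussian, Frank, Gumbel, Clayton, Joe and BB1 families, with parameters in compact sets that exclude independence. Then they are TP2 and satisfy (3) and Assumption 1. The Gaussian case is a direct calculation.

For the other families,
$$c(u,v)=\frac{\psi''(x+y)}{\psi'(x)\psi'(y)},\qquad x=\psi^{-1}(u),\quad y=\psi^{-1}(v),$$
where $\psi$ is the Laplace transform of a non-degenerate positive variable. Log-convexity of $\psi''$ gives TP2. The first two derivatives of $\log\psi''$ are bounded in absolute value by $-\psi'''/\psi''$ and $\psi^{(4)}/\psi''$. These are moments of an exponentially tilted distribution, and they are nonincreasing in the argument. This gives (i) on any compact $Q\subset(0,1)$. Strict log-convexity of $-\psi'$ shows that $C(\tfrac12|v)=\psi'(x+y)/\psi'(y)$ has a negative derivative in $v$. Then (1) gives (ii) and (3).

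For these families, the residual condition of [5] therefore yields the rate $D^{-1/2}$, with no condition on $\Gamma^{-1}$.

*Remark 4.* (Bi-factor models). For Frank links with bounded parameters, (i) and (iii) hold with $Q=[0,1]^p$. Condition (ii) is an identifiability condition, analogous to a loading matrix of full rank. By (1), it holds if a positive fraction of the $D$ variables load only on $V_0$ and, for each $g$, a positive fraction load on $V_g$, with those parameters bounded away from independence.

## 5 Conclusion

For one factor and TP2 links of non-vanishing average strength, the residual dependence that the proxy tolerates is characterized by $\delta_D\to0$. Neither smoothness of the links nor a model for the residual copula is needed. Under Assumption 1, the mean squared error is $O(\tau_D)$, also in the bi-factor model. The oblique factor proxies of [5] are separate 1-factor proxies, so the 1-factor results apply to each group.

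Links that are not TP2 are covered only under Assumption 1, which is not identical to the regularity assumptions of [5]. The lower bounds concern the proxy itself, and not estimators that use $C_{\rm res}$. Estimation of the links is not treated here.

## 6 Proofs

The subscript $D$ is omitted from $\delta,\tau,\kappa$. For a Gaussian residual copula, Theorem 1(i) of [1] states that, for nonnegative measurable $f_j$ and $\kappa=\lambda_{\max}(\Gamma)$,
$$\mathrm E\prod_jf_j(R_j)^{1/\kappa}\le\prod_j\{\mathrm Ef_j(R_j)\}^{1/\kappa}. \tag{4}$$

### 6.1 Proof of Theorem 1

For $v^0\le s\le v$, define
$$U_j^s=C_j^{-1}(R_j|s),\qquad\rho_j^s(v)=\{c_j(U_j^s,v)/c_j(U_j^s,s)\}^{1/2}.$$
The variable $U_j^s$ has density $c_j(\cdot,s)$, and $U_j\le U_j^s$. By TP2, $\rho_j^s(v)$ is a nondecreasing function of $R_j$, and
$$\frac{c_j(U_j,v)}{c_j(U_j,s)}\le\rho_j^s(v)^2,\qquad\mathrm E\rho_j^s(v)^2=1,\qquad\mathrm E\rho_j^s(v)=A_j(s,v). \tag{5}$$

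*Proof of the theorem.* Replacing $(U_j,V)$ by $(1-U_j,1-V)$ preserves TP2, the measures $\delta,\tau,\kappa$, and any Gaussian residual copula. So it suffices to bound $\widetilde v_D-v^0$ from above. Put $a=v^0+\epsilon$ and $b=v^0+2\epsilon$. We may assume $b<1$.

**Step A** (numerator). By Lemma 4 below, except on an event of probability at most $KB_D(T)$,
$$\int_b^1e^{\ell(v)-\ell(a)}dv\le e^{-T/24}.$$

**Step B** (denominator). Fix $s\in(v^0,a)$ and put $h=H_D(s,a)$. By (5),
$$\ell(a)-\ell(s)\le X:=2\sum_j\{\rho_j^s(a)-1\},\qquad \mathrm EX=-2h,\qquad\operatorname{Var}X\le8\kappa h.$$
Chebyshev's inequality gives
$$\Pr(X>T/48)\le\frac{8\kappa h}{(2h+T/48)^2}\le\frac{48\kappa}T.$$
Lemma 1 bounds the same probability by $K(D/T)\delta^{1/4}$ and by $K(D/T)^2\tau$. In the Gaussian case, (4) with $f_j=\rho_j^s(a)^2$ gives $\Pr\{\ell(a)-\ell(s)>T/48\}\le e^{-T/(48\kappa)}$. In all cases,
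$$\Pr\{\ell(s)<\ell(a)-T/48\}\le KB_D(T).$$
By Fubini's theorem and Markov's inequality, with probability at least $1-KB_D(T)$, the set of $s\in(v^0,a)$ with $\ell(s)\ge\ell(a)-T/48$ has length at least $\epsilon/2$.

When both steps succeed, $\Pi((b,1))\le2\epsilon^{-1}e^{-T/48}$. Since $\widetilde v_D\le b+\Pi((b,1))$, (2) follows. □

**Lemma 1.** *Let $f_j$ be nondecreasing with $\mathrm Ef_j(R_j)^2\le1$, and let $Y=\sum_j\{f_j(R_j)-\mathrm Ef_j(R_j)\}$. For $x>0$,*
$$\Pr(Y>x)\le\min\{4D\delta^{1/4}/x,\ D^2\tau/x^2\}.$$

*Proof.* The second bound is Chebyshev's inequality. For the first, truncate $f_j$ to $[-L,L]$, which changes it by at most $1/L$ in $L^1$. Level sets of a monotone function are half-lines. Hoeffding's covariance formula therefore bounds the covariance of truncated terms $j$ and $k$ by $4L^2\sup|C_{jk}(s,t)-st|$. Hence $\mathrm E|Y|\le2D/L+2LD\delta^{1/2}$. Take $L=\delta^{-1/4}$. □

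**Lemma 2.** *Let $c$ be a TP2 link and $s\le v\le t$. Write $\phi_v=c(\cdot,v)^{1/2}$, and let $\|\cdot\|$ be the norm of $L^2(0,1)$.*

*(a) $A(s,t)\le A(s,v)A(v,t)$.*

*(b) $c(u,t)\le c(u,s)/\{1-C(u|s)\}$.*

*(c) There is a function $\Delta\ge0$, not depending on $v\in[s,t]$, with $\phi_v-\phi_s\le\Delta$ and $\|\Delta\|\le3\|\phi_s-\phi_t\|/A(s,t)$.*

*Proof.* (a) The ratio $\phi_s/\phi_v$ is nonincreasing and $\phi_t/\phi_v$ is nondecreasing. Their covariance under the density $\phi_v^2$ is therefore at most 0.

(b) By TP2, $1\ge\int_u^1c(x,t)\,dx\ge\{c(u,t)/c(u,s)\}\int_u^1c(x,s)\,dx$.

(c) Let $\underline\phi=\min(\phi_s,\phi_t)$, $\overline\phi=\max(\phi_s,\phi_t)$, $m=\|\underline\phi\|$ and $d=\|\phi_s-\phi_t\|$. By TP2,
$$\phi_v(x)\phi_s(u)\ge\phi_v(u)\phi_s(x)\ \ (x\ge u),\qquad\phi_v(x)\phi_t(u)\ge\phi_v(u)\phi_t(x)\ \ (x\le u).$$
So $\phi_v(x)\overline\phi(u)\ge\phi_v(u)\underline\phi(x)$ for all $x$. Taking norms in $x$ gives $\phi_v\le\overline\phi/m$.

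Next, $1-d\le m\le1$, $\|\overline\phi\|\le\sqrt2$, and $A(s,t)=\int\underline\phi\,\overline\phi\le\sqrt2\,m$. Thus $\Delta=(\overline\phi-\phi_s)+(m^{-1}-1)\overline\phi$ has norm at most $d+2d/A(s,t)$. □

**Lemma 3.** *Let the links be TP2, let $a\ge v^0$, and let $F\subset[a,1)$ be a finite set containing $a$. For each $j$ and $v\in F$, there are a nondecreasing function $y_j(v)$ of $R_j$ and a number $w_j(v)\in[0,3]$, with $w_j$ nondecreasing in $v$ and $y_j(a)=w_j(a)=0$, such that:*

*(a) $\{c_j(U_j,v)/c_j(U_j,a)\}^{1/4}\le1+y_j(v)/2$;*

*(b) $\mathrm Ey_j(v)\le-w_j(v)/12$ and $w_j(v)\ge1-A_j(a,v)$;*

*(c) for an absolute constant $K_0$, $\mathrm E\max_{v\in F}y_j(v)^2\le K_0$ and, for $s\le t$ in $F$,*
$$\mathrm E\{y_j(t)-y_j(s)\}^2+\mathrm E\max_{v\in F\cap[s,t]}\{y_j(v)-y_j(s)\}_+^2\le K_0\{w_j(t)-w_j(s)\}.$$

*Proof.* Drop $j$ and write $\rho=\rho^a$. By Lemma 2(a), $A(a,\cdot)$ is nonincreasing on $F$. Let $v^*$ be the first point of $F$ with $A(a,v^*)\le1/4$, and let $v^*=\infty$ if there is none. Define
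$$y(v)=\rho(v)-1,\qquad w(v)=-\log A(a,v)\qquad(v<v^*),$$
$$y(v)=2\min\{\rho(v^*)^{1/2},1\}(1-R)^{-1/4}-2,\qquad w(v)=3\qquad(v\ge v^*).$$
For $v<v^*$, $w(v)<\log4$. The monotonicity statements follow.

(a) By (5), it suffices to show $\rho(v)^{1/2}\le1+y(v)/2$. For $v<v^*$, this is $\sqrt\rho\le(1+\rho)/2$. For $v\ge v^*$, apply Lemma 2(b) at $u=U^a$, once with $s=a$ and once with $s=v^*$. Since $C(U^a|v^*)\le C(U^a|a)=R$, this gives $\rho(v)^2\le\min\{1,\rho(v^*)^2\}/(1-R)$.

(b) For $v<v^*$, $\mathrm Ey=e^{-w}-1\le-we^{-w}\le-w/4$. For $v\ge v^*$, the Cauchy–Schwarz inequality gives
$$\mathrm E(1+y/2)\le\{A(a,v^*)\,\mathrm E(1-R)^{-1/2}\}^{1/2}\le2^{-1/2},$$
so $\mathrm Ey<-1/4$. The lower bound on $w$ is immediate.

(c) First suppose $t<v^*$. Lemma 2(a) gives $A(s,t)>1/4$ and
$$\|\phi_s-\phi_t\|^2=2\{1-A(s,t)\}\le-2\log A(s,t)\le2\{w(t)-w(s)\}.$$
Also $y(v)-y(s)=(\phi_v-\phi_s)(U^a)/\phi_a(U^a)$, and $U^a$ has density $\phi_a^2$. Lemma 2(c) now gives the increment bound with constant $2+288$.

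Taking $s=a$ and using $y\ge-1$ shows that $\max_{v<v^*}|y(v)|$ has a bounded second moment. For $v\ge v^*$, $|y(v)|\le2(1-R)^{-1/4}$. Hence $\mathrm E\max_Fy^2\le K$.

If $s<v^*\le t$, then $w(t)-w(s)>1$, so the last bound implies the increment bound. If $s\ge v^*$, the increments vanish. □

**Lemma 4.** *Let the links be TP2, $v^0\le a<b<1$ and $0<T\le H_D(a,b)$. Then*
$$\Pr\Big(\int_b^1e^{\ell(v)-\ell(a)}dv>e^{-T/24}\Big)\le KB_D(T).$$

*Proof.* It is enough to bound, uniformly over finite $F\subset(b,1)$, the probability of
$$\mathcal A_F=\{\max_{v\in F}\ell(v)-\ell(a)>-T/24\}.$$
Indeed, on the event in the lemma, $\{v>b:\ell(v)-\ell(a)>-T/24\}$ has positive length. A sequence of independent uniform points of $(b,1)$, independent of the data, hits this set almost surely. Take $F$ to be the first $n$ points and let $n\to\infty$.

**Step 1** (brackets). Apply Lemma 3 to $F\cup\{a\}$, and put $W(v)=\sum_jw_j(v)$. By Lemmas 2(a) and 3(b), $T\le W\le3D$ on $F$.

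For $k\ge0$ with $T_k:=2^kT\le3D$, divide $[T_k,2T_k)$ into $n_k\le KD/T_k$ intervals of length at most $T_k^2/(576K_0D)$. The nonempty preimages in $F$ of these intervals under $W$ are called the cells of shell $k$. Each cell consists of consecutive points of $F$.

For a cell with first point $s$ and last point $t$, let $\bar y_j$ be the maximum of $y_j$ over the cell, and let $G_j=\bar y_j-y_j(s)\ge0$. By Lemma 3(c),
$$\sum_j\mathrm EG_j^2\le K_0\{W(t)-W(s)\},\qquad\sum_j\mathrm EG_j\le\Big(D\sum_j\mathrm EG_j^2\Big)^{1/2}\le\frac{T_k}{24}. \tag{6}$$
With Lemma 3(b), this gives $\sum_j\mathrm E\bar y_j\le-T_k/24$. By Lemma 3(a), on $\mathcal A_F$ some cell of some shell $k$ satisfies
$$\sum_j\log(1+\bar y_j/2)>-\frac T{96},\quad\text{and hence}\quad Y:=\sum_j(\bar y_j-\mathrm E\bar y_j)>\frac{T_k}{48}. \tag{7}$$

**Step 2** (bounds with $\delta$ and $\tau$). Each $\bar y_j$ is nondecreasing in $R_j$, with second moment at most $K_0$. Lemma 1 and a union bound give
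$$\Pr(\mathcal A_F)\le K\sum_kn_k\min\Big\{\frac{D\delta^{1/4}}{T_k},\frac{D^2\tau}{T_k^2}\Big\}\le K\min\Big\{\Big(\frac DT\Big)^2\delta^{1/4},\Big(\frac DT\Big)^3\tau\Big\}.$$

**Step 3** (bound with $\kappa$). Fix a shell, and let $s_1<\dots<s_n$ be the first points of its cells. Put $s_0=a$ and $S_i=\sum_j\{y_j(s_i)-\mathrm Ey_j(s_i)\}$. Then $S_0=0$ and
$$\mathrm E(S_l-S_i)^2\le K_0\kappa\{W(s_l)-W(s_i)\},\qquad i\le l.$$
Each $S_i$ is a sum of increments over dyadic blocks of indices, with at most one block from each of at most $\log_2(2n)$ levels. At each level, the second moments of the increments sum to at most $2K_0\kappa T_k$. The Cauchy–Schwarz inequality then gives the Rademacher–Menshov bound
$$\mathrm E\max_iS_i^2\le2K_0\kappa T_k\log_2^2(2n).$$
In cell $i$, $Y=S_i+\sum_j(G_j-\mathrm EG_j)$. By (6), the variances of the last term, summed over the cells of the shell, are at most $K_0\kappa T_k$. So (7) occurs in shell $k$ with probability at most $K\kappa T_k^{-1}\log^2(eD/T)$. Sum over $k$.

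**Step 4** (Gaussian case). By Markov's inequality and (4), the first event in (7) has probability at most
$$e^{T/(96\kappa)}\prod_j(1+\mathrm E\bar y_j/2)^{1/\kappa}\le e^{T/(96\kappa)-T_k/(48\kappa)}\le e^{-T/(96\kappa)}.$$
There are at most $\sum_kn_k\le KD/T$ cells. □

### 6.2 Proof of Theorem 2

The lower bounds use the following binary links. For a nondecreasing $h:(0,1)\to(0,1)$ with integral $\bar h$, put
$$c(u,v)=\frac{h(v)}{\bar h}\,I(u>1-\bar h)+\frac{1-h(v)}{1-\bar h}\,I(u\le1-\bar h). \tag{8}$$
This is a TP2 copula density, and $1-A(s,t)\ge\{h(t)-h(s)\}^2/2$ by (1). Up to a constant, its contribution to $\ell(v)$ is $\log h(v)$ if $R>1-h(v^0)$, and $\log\{1-h(v)\}$ otherwise.

*Proof.* Suppose (a) holds, and fix $\epsilon$. By (3), Theorem 1 applies for large $D$ with $T$ a fixed positive multiple of $D$. The radius in (2) tends to $2\epsilon$, and the probability bound is $O(\delta^{1/4})$. This gives (b), also for links depending on $D$.

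Now suppose $\delta_{D_m}\ge\eta>0$ along a subsequence, chosen so that $D_{m-1}/D_m\to0$.

**Step A** (an average that does not concentrate). Take an integer $N\ge4/\eta$. The function $C_{jk}(s,t)-st$ is 1-Lipschitz in each argument. So the supremum of its absolute value exceeds the maximum over the grid $\{1/N,\dots,(N-1)/N\}^2$ by at most $\eta/2$. Hence, for each $m$, there are an index $k$ and a grid point $(s,t)$ with
$$\sum_{j\le D_m}\big|\operatorname{Cov}\{I(R_j>s),I(R_k>t)\}\big|\ge\frac{\eta D_m}{2N^2}.$$
Pass to a further subsequence on which $s$ is constant, and put $\beta=\eta/(5N^2)$. For large $m$, there is a set $J_m\subset(D_{m-1},D_m]$ on which these covariances have one sign and sum to at least $\beta D_m$ in absolute value.

Let $X_m$ be the average of $I(R_j>s)$ over $J_m$. Then $|J_m|\,\mathrm E|X_m-(1-s)|\ge\beta D_m$. Therefore $|J_m|\ge\beta D_m$. Since $\mathrm EX_m=1-s$, also $\mathrm E\{X_m-(1-s)\}_+\ge\beta/2$. It follows that
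$$\Pr(X_m\ge1-s+\beta/4)\ge\beta/4. \tag{9}$$

**Step B** (the links). Use (8) with $h_j(v)=1-s+\theta_j(v-v^0)$. Take $\theta_j=\beta/8$ for $j\in\bigcup_mJ_m$, and $\theta_j=\beta^3/(128N)$ otherwise. This fixed sequence of links satisfies (3), and $1/(2N)\le h_j\le1-1/(2N)$.

Write $h$ for the common function $h_j$, $j\in J_m$. On the event in (9), these variables contribute to $\ell'(v)$ the amount
$$|J_m|\,\frac\beta8\,\frac{X_m-h(v)}{h(v)\{1-h(v)\}}\ge\frac{\beta^3D_m}{16},\qquad0<v<1.$$
Any other variable contributes at most $2N\theta_j$ in absolute value, for a total of at most $\beta^3D_m/64+O(D_{m-1})$. Thus $\ell'\ge\beta^3D_m/32$ on $(0,1)$ for large $m$, which implies $\widetilde v_{D_m}\ge1-32/(\beta^3D_m)$. By (9), (b) fails. □

### 6.3 Proof of Theorem 3

*Proof of (a).* For fixed $\epsilon$, take the largest $T$ allowed in Theorem 1. If both conditions on $T$ are vacuous, the error is at most $2\epsilon$. Otherwise $T/\{\kappa\log^2(eD/\kappa)\}\to\infty$. Hence $T\to\infty$, $T\ge\kappa$ eventually, and $B_D(T)\to0$. □

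*Proof of (b).* The residuals are based on the classical Hilbert matrix example for the sharpness of the Rademacher–Menshov inequality. See [12] for the same phenomenon with pairwise independent signs. Write $m=m_D$ and $n=\lfloor D/m\rfloor$, and suppose $n\ge20$.

**Step A** (residuals). Let $L$ be uniform on the integers in $[n/2,3n/4]$, and let $\sigma$ be an independent fair sign. Given $(L,\sigma)$, let $\xi_1,\dots,\xi_n$ be independent signs with means
$$\mu_j=\frac{\sigma\sqrt n}{L-j}\ \text{ if }|L-j|\ge\sqrt n,\qquad\mu_j=0\ \text{ otherwise}.$$
Each $\xi_j$ is a fair sign. For $x\in\mathbb R^n$,
$$\operatorname{Var}\sum_jx_j\xi_j\le\|x\|^2+5\sum_{i\in\mathbb Z}\Big(\sum_{j:|i-j|\ge\sqrt n}\frac{x_j}{i-j}\Big)^2\le K\|x\|^2 .$$
The last step uses Parseval's identity and the uniform boundedness of the partial sums of $\sum_k\sin(k\theta)/k$.

Given the signs, take the $R_j$ independent, uniform on $(1/2,1)$ if $\xi_j=1$ and on $(0,1/2)$ otherwise. Since $\mathrm E\{f_j(R_j)|\xi_j\}$ is affine in $\xi_j$, the conditional variance formula shows that these $n$ residuals have $\kappa\le K$. Repeat each of them $m$ times. Give the remaining $D-mn$ variables independent residuals and independence links. Then $m\le\kappa_D\le Km$.

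**Step B** (links). Let $t_j=j/(n+1)$ and $\eta=\log n/(8\sqrt n)$. For each copy of variable $j$, use (8) with
$$h_j(v)=\tfrac12+\eta\{I(v>t_j)-I(v^0>t_j)\}.$$
Then $H_D(s,t)\ge m\{(n+1)(t-s)-1\}\eta^2/2$, so $\liminf\Lambda_D(s,t)>0$.

Put $S(v)=\sum_{t_j<v}\xi_j$. Since $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$,
$$-\frac{\log^2n}{16}\le\frac{\ell(v)-\ell(v^0)}m-2\eta\{S(v)-S(v^0)\}\le0. \tag{10}$$

**Step C** (failure). Condition on $\sigma=1$ and on $L$. Kolmogorov's maximal inequality gives $S(v)=\sum_{t_j<v}\mu_j+O_p(\sqrt n)$, uniformly in $v$ and $L$.

The sum of means is $O(\sqrt n)$ for $v\le2/5$. It equals $\sqrt n\{\tfrac12\log n+O(1)\}$ on the interval $|(n+1)v-L|<\sqrt n$, whose length is at least $n^{-1/2}$.

By (10), $\{\ell(v)-\ell(v^0)\}/m$ is at most $O_p(\log n)$ on the first set, and at least $(\log^2n)/16-O_p(\log n)$ on the second. Hence $\Pi((0,2/5])\to_p0$ given $\sigma=1$, an event of probability $1/2$. As $v^0=1/4$, the proxy is not consistent. □

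*Proof of (c).* Let $\eta=10^{-3}$ and $N_i=3000\cdot5^i$, and put
$$a_i(u)=\sin(4\pi N_iu)\,I(\tfrac14<u<\tfrac34),\qquad b_i(v)=\sin(4\pi5^iv)\,I(v>\tfrac12).$$
Give variables $2i-1$ and $2i$ the copula density
$$1+\eta(2u-1)(2v-1)+\tfrac12a_i(u)b_i(v).$$
Let $R_{2i-1}=R_{2i}$, with different pairs independent. Then $\kappa_D\le2$.

The conditional cdf is $u-\eta u(1-u)(2v-1)+\frac12b_i(v)\int_0^ua_i$. The last term vanishes unless $1/4<u<3/4$, and its Lipschitz constant in $v$ is at most $5^i/N_i=\eta/3$. On that range of $u$, the middle term has derivative at most $-3\eta/8$. So the links are stochastically increasing. Taking $u=1/4$ in (1) gives (3).

For $v\le1/2$, $e^{\ell(v)}\le(1+\eta)^D$. For $v>1/2$, each density is at least $(1-2\eta)(1+a_ib_i/2)$. A sum $\sum_ik_i5^i$ with integers $|k_i|\le2$ is zero only if all $k_i$ are zero. Expanding the product of squares in trigonometric terms therefore gives
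$$\int_{1/2}^1e^{\ell(v)}dv\ge\tfrac14(1-2\eta)^D\prod_{i\le D/2}\{1+a_i(U_{2i})^2/8\}.$$
The logarithms of the factors are independent and bounded, with means at least $(1-\eta)/36$. Since $(1-\eta)/72>\log\{(1+\eta)/(1-2\eta)\}$, the strong law gives $\Pi((0,1/2])\to0$ almost surely. Thus $\liminf\widetilde v_D\ge1/2$. □

### 6.4 Proof of Theorem 4

*Proof.* Write $x=\|v-v^0\|$ and
$$D^{-1}\{\ell(v)-\ell(v^0)\}=-k(v)+Z(v),$$
where $k$ is nonrandom and $\mathrm EZ(v)=0$.

**Step A** (inside $Q$). By (ii) and $\log r\le2(\sqrt r-1)$, $k(v)\ge2\zeta x^2$. Taylor's formula with integral remainder and (i) show that $k$ is a linear function of $v-v^0$ plus a remainder of size at most $Kx^2$. The linear part vanishes, because $k\ge0$ and $v^0$ is interior. Hence $k(v)\le Kx^2$.

By (i) and Fubini's theorem, the weak derivatives of $Z$ of orders $1,\dots,p+1$ are the centered averages of the corresponding derivatives of $\log c_j(U_j,v)$. Each has second moment at most $M\tau$. Let $S=\sup_Q\|\nabla Z\|$. The Sobolev inequality on $Q$ gives
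$$\mathrm ES^2\le K\sum_{1\le|\alpha|\le p+1}\int_Q\mathrm E(\partial^\alpha Z)^2\,dv\le K\tau.$$
Since $Z(v^0)=0$,
$$-Kx^2-Sx\le D^{-1}\{\ell(v)-\ell(v^0)\}\le-2\zeta x^2+Sx\qquad(v\in Q). \tag{11}$$

**Step B** (outside $Q$). Let $\mathcal S$ be either $(0,1)^p$ or, when $p\ge2$, a slice on which the first coordinate is fixed. Let $q$ be its dimension and $d$ its distance from $v^0$. There are a constant $\zeta'>0$ and an event $\mathcal E$ with $\Pr(\mathcal E^c)\le K\tau$ on which, for all such $\mathcal S$,
$$\int_{\mathcal S\setminus Q}e^{\ell(v)-\ell(v^0)}dv\le2e^{-\zeta'D}. \tag{12}$$
In the TP2 case, this follows from Lemma 4 and its reflection. Take $a=v^0$, let $b$ be an endpoint of $Q$, and use $T=\zeta D(b-v^0)^2$. Under the tail condition, Chebyshev's inequality shows that all the sums $\sum_jg_{ij}(U_j)$ are at most $-\zeta D/2$ with probability at least $1-K\tau$.

**Step C** (the conditional mean). Put $r=S+D^{-1/2}+d$. We show that, on $\mathcal E$, the mean of $x$ under the density proportional to $e^\ell$ on $\mathcal S$ is at most $Kr$. Because $x\le\sqrt p$, only $r\le r_0$ needs to be considered, for a small constant $r_0$.

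For small $r_0$, the set $\mathcal S\cap\{x\le2r\}$ lies in $Q$ and has $q$-dimensional volume at least $r^q/K$. By (11),
$$\int_{\mathcal S}e^{\ell(v)-\ell(v^0)}dv\ge K^{-1}r^qe^{-K_1Dr^2},$$
where $K_1$ does not depend on $r_0$. Choose $r_0$ so that also $K_1r_0^2\le\zeta'/2$.

For a large constant $K_2$, (11) gives $\ell(v)-\ell(v^0)\le-K_1Dr^2-\zeta Dx^2/2$ on $Q\cap\{x\ge K_2r\}$. With (12), the mean of $x$ is at most
$$K_2r+Kr^{-q}\Big\{\int_{\mathcal S}xe^{-\zeta Dx^2/2}dv+e^{-\zeta'D/2}\Big\}\le K_2r+Kr^{-q}D^{-(q+1)/2}\le Kr .$$

Taking $\mathcal S=(0,1)^p$ gives $\|\widetilde v_D-v^0\|\le K(S+D^{-1/2})$ on $\mathcal E$. Taking the slice $v_0=\widetilde v_{0D}$ then gives the same bound for the group proxies. Errors are at most $\sqrt p$ on $\mathcal E^c$, and $D^{-1}\le\tau$, so the theorem follows. □

### 6.5 Proof of Theorem 5

*Proof.* (a) Let $e_j=\Phi^{-1}(R_j)$. Expand $f_j(R_j)$ in orthonormal Hermite polynomials of $e_j$, with coefficients $a_{jm}$. Then
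$$\operatorname{Var}\sum_jf_j(R_j)=\operatorname{trace}(\Gamma X),\qquad X_{jk}=\sum_{m\ge1}\gamma_{jk}^{m-1}a_{jm}a_{km}.$$
By the Schur product theorem, $X$ is positive semidefinite, and $X_{jj}=\operatorname{Var}f_j(R_j)$.

The positive semidefinite Grothendieck inequality [13] states that $\operatorname{trace}(\Gamma X)\le\frac\pi2\max_{s\in\{-1,1\}^D}s^\top\Gamma s$ whenever $\Gamma$ and $X$ are positive semidefinite and all $X_{jj}\le1$. Hence $\tau\le\frac\pi2\omega_D$, and Theorem 4 applies.

(b) Let $s$ attain the maximum in $\omega_D$, and put $b^*=(3\mathbf 1+s)/2$. Since $s=2b^*-3\mathbf 1$, the triangle inequality shows that one of $b=b^*$ and $b=\mathbf 1$ satisfies $b^\top\Gamma b\ge s^\top\Gamma s/25$. Its entries are 1 or 2. Use Gaussian links with correlations $b_j/(1+b_j^2)^{1/2}$. They satisfy Assumption 1 by Remark 3.

Let $w^0=\Phi^{-1}(v^0)$ and $q=\sum_jb_j^2\le4D$. Under $\Pi$, $\Phi^{-1}(v)$ is normal with mean $(qw^0+b^\top e)/(1+q)$ and variance $1/(1+q)$. Therefore $\widetilde v_D=\Phi(\mu+\sigma Y)$, where $Y$ is standard normal, $|\mu|\le|w^0|$ and
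$$\sigma^2=\frac{b^\top\Gamma b}{(1+q)(2+q)}\in\Big[\frac{\omega_D}{750},\,1\Big].$$
Gaussian integration by parts gives
$$\mathrm E(\widetilde v_D-v^0)^2\ge\operatorname{Cov}(\widetilde v_D,Y)^2=\sigma^2\{\mathrm E\,\Phi'(\mu+\sigma Y)\}^2\ge\omega_D/K .\qquad\square$$
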